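# A finite signal strength can make the joint FDR oracle error-free under stationary Gaussian noise

Claude

*Autonomous unpublished manuscript*

We ask whether dependence can take the place of the growing signals in Theorem 6 of Xie, Cai, Maris and Li [14], as corrected in [13]. That theorem assumes effects of size at least $(2\tau_2\log m)^{1/2}$, and then both the marginal and the joint oracle statistics identify each hypothesis with probability tending to one. Here the non-null proportion and the effect sizes stay fixed, so the marginal statistic makes errors at a positive rate.

For finitely supported effects and stationary Gaussian noise with a bounded spectral density, we show that the joint oracle can have a phase transition. Its limiting error rate is positive below a finite, positive signal strength and exactly zero above it. On $\mathbb Z$ this happens for noise with rapidly decaying correlations. On $\mathbb Z^k$, $k\ge4$, it happens for a suitable finite moving average of white noise.

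The hypotheses are indexed by a cube $\Lambda\subset\mathbb Z^k$ with $m$ sites, and we observe

$$X_i=t\beta_i+Z_i,\qquad \beta_i=\mu_i\theta_i,\qquad i\in\Lambda,$$

where $t>0$ is the signal strength. Integrals over the torus $\mathbb T^k$ use Lebesgue measure of total mass one.

**Assumption (A).** The $\theta_i$ are i.i.d. Bernoulli$(p)$, with $0<p<1$ fixed. Independently, the $\mu_i$ are i.i.d. from a distribution $G$ whose support is finite and excludes $0$.

**Assumption (B).** The noise $(Z_i)_{i\in\mathbb Z^k}$ is a centered stationary Gaussian field, independent of the signal, with unit variance and a bounded spectral density $f$.

The covariance matrix $\boldsymbol\Sigma^{(m)}$ is then positive definite, as Assumption (C') of [13] requires. Put $T_{MG,i}=\mathrm{pr}(\theta_i=0\mid X_i)$ and $T_{OR,i}=\mathrm{pr}(\theta_i=0\mid X_\Lambda)$. The smallest possible expected proportion of wrong decisions is

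$$R_m(t)=\frac1m\sum_{i\in\Lambda}E\min(T_{OR,i},1-T_{OR,i}).$$

Let $R(t)$ be the error probability for one hypothesis when the whole lattice is observed. Each summand is at least $R(t)$, and by martingale convergence it tends to $R(t)$ as $i$ moves away from the boundary. Hence $R_m(t)\to R(t)$.

We call the oracle *error-free* if $R(t)=0$. Equivalently, some procedure has marginal false discovery and non-discovery rates that both tend to zero. Adding an independent multiple of the noise to $X/t$ shows that $R$ is nonincreasing. Define

$$t_c=\inf\{t>0:R(t)=0\}\in[0,\infty].$$

**Remark.** The proof in [13] studies the likelihood ratio for $\theta_1$ with the other latent variables held fixed. Its logarithm has mean $\pm\mu_1^2\Omega_{11}/2$, where $\boldsymbol\Omega=\boldsymbol\Sigma^{-1}$. Far from the boundary, $\Omega_{ii}\to\int1/f$. One might therefore expect the oracle to be error-free whenever $\int1/f=\infty$. This condition turns out to be necessary but not sufficient.

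**Theorem 1.** Under (A) and (B):

(i) $t_c=0$ if and only if $\int\log f=-\infty$.

(ii) If $\int1/f<\infty$, then $t_c=\infty$.

**Theorem 2.** Under (A) and (B), let $k=1$.

(i) Suppose that $\log\{1/f(\omega)\}\ge c\,\bigl|\log|\omega-\omega_0|\bigr|^a$ near some frequency $\omega_0$, with $c>0$ and $a>2$. Then $t_c<\infty$.

(ii) Suppose that $\log\{1/f(\omega)\}\le C\bigl(1+\bigl|\log|\omega|\bigr|^a\bigr)$ for $0<|\omega|\le\pi$, with $0<a<3/2$. Then $t_c=\infty$.

**Theorem 3.** Under (A), for every $k\ge4$ there is a finite moving average of Gaussian white noise on $\mathbb Z^k$ that satisfies (B) and has $0<t_c<\infty$.

**Remark.** Let $f$ be smooth, positive away from $0$, and proportional to $\exp(-|\log|\omega||^a)$ near $0$. Its correlations decay faster than any power, and they can all be made arbitrarily small by taking $f$ constant outside a short interval. If $a>2$, then $0<t_c<\infty$. If $1<a<3/2$, the oracle makes errors at every signal strength, although $\Omega_{ii}\to\infty$.

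We do not settle the range $3/2\le a\le2$, or Theorem 3 for $k\le3$. Our upper bounds on $t_c$ do not depend on $p$, but they are not explicit.

**Remark.** Heller and Rosset [5] and Karmakar, Heller and Rosset [7] exhibit power gains from using the dependence, and Han and Zhang [4] exhibit a constant gap in estimation risk. These results do not concern vanishing error.

The earlier results we know on exact separation require predictable noise. Furstenberg [3] separates a sum of disjoint processes, which for an i.i.d. signal means noise of zero entropy. Borichev, Sodin and Weiss [1] show that a finitely valued stationary sequence is periodic if its spectrum has a gap or a sufficiently deep exponential zero. The bound of Shamai, Ozarow and Wyner [11] gives zero conditional entropy rate when $\int\log f=-\infty$. Theorem 1 is close to these results and to classical prediction theory.

Our main contributions are Theorems 2 and 3, which treat noise with a positive prediction error. Related Gaussian models underlie the lattice codes of [10, 12], where the error is made small by enlarging the code. We know of no earlier example in which one fixed, purely nondeterministic Gaussian noise gives error exactly zero.

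The proofs use two published facts.

First, the error variance in predicting $Z_0$ from its lexicographic past is $\exp\int\log f$ [6]. Factoring the determinant into successive prediction errors gives

$$m^{-1}\log\det\boldsymbol\Sigma^{(m)}\to\int\log f .\tag{1}$$

Second, Nazarov's form of Turán's lemma [8] states that a trigonometric polynomial $F$ on $\mathbb T$ with at most $N$ terms and coefficients $c_j$ satisfies $\sum|c_j|\le(14/|E|)^{N-1}\sup_E|F|$ for every set $E$ of positive measure. If its constant term $c_0$ is nonzero, it follows that

$$\bigl|\{\omega:|F(\omega)|\le\eta^N|c_0|\}\bigr|\le14\eta,\qquad 0<\eta<1.\tag{2}$$

We now introduce the main object. Given $X$ on the whole lattice, draw $\beta'$ from the posterior distribution of $\beta$, conditionally independently of $\beta$. Put

$$Z'=X-t\beta',\qquad D=\beta-\beta'=(Z'-Z)/t .$$

The pairs $(\beta,Z)$ and $(\beta',Z')$ are exchangeable and jointly stationary. The field $D$ takes values in a finite set $\mathcal D$ determined by the support of $G$. If $D=0$ almost surely, then $\beta$ is a function of $X$ and $R(t)=0$. Let $h=\lim H(D_\Lambda)/m$ be the entropy rate of $D$.

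For finitely supported $\psi:\mathbb Z^k\to\mathbb C$, write

$$\hat\psi(\omega)=\sum_j\psi(j)e^{\mathrm ij\cdot\omega},\qquad \langle D,\psi\rangle=\sum_jD_j\psi(j),\qquad \|\psi\|_f^2=\operatorname*{ess\,sup}f|\hat\psi|^2 .$$

Constants $c,C$ may change from line to line and never depend on $t$.

**Lemma 1.** For every such $\psi$, $E|\langle D,\psi\rangle|^2\le16\,\|\psi\|_f^2\,h/t^2$. In particular,

$$\mathrm{pr}(D_0\ne0)\le Ch/t^2.\tag{3}$$

**Proof of Lemma 1.** We use the standard entropy bound for a data-dependent Gaussian average; see [9]. Suppose first that $\psi$ is real and $\|\psi\|_f\le1$. For $i\in\Lambda$ set

$$V_i=\sum_jD_{i+j}\psi(j),\qquad W_i=\sum_jZ_{i+j}\psi(j),$$

and define $W'$ similarly from $Z'$. The Gaussian vector $W$ has covariance at most the identity. If $P_V$ is the mass function of $V$, then for real $\lambda$,

$$E\bigl[P_V(V)e^{\lambda V\cdot W-\lambda^2|V|^2/2}\bigr]\le\sum_vP_V(v)\,Ee^{\lambda v\cdot W-\lambda^2|v|^2/2}\le1 .$$

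Jensen's inequality gives $\lambda E(V\cdot W)-\lambda^2E|V|^2/2\le H(V)$.

Exchangeability gives $E(V\cdot W')=-E(V\cdot W)$. Since $tV=W'-W$, we have $E(V\cdot W)=-tE|V|^2/2$. Taking $\lambda=-t/2$ yields

$$t^2E|V|^2/8\le H(V)\le mh+o(m).$$

Divide by $m$. For complex $\psi$, treat the real and imaginary parts separately; their $\|\cdot\|_f$ norms are at most $\|\psi\|_f$ because $f$ is even. Taking $\psi$ to be the indicator of the origin gives (3). $\square$

Thus the two posterior draws can disagree only if their difference has enough entropy. The next lemma, an argument of Peierls type, shows that it does not when the disagreements must occur in large clusters.

Given numbers $K_n$, call a site $x$ *$n$-isolated* if $D_x\ne0$ and $D$ has at most $K_n$ nonzero entries in $x+[-2^n,2^n]^k$. Let $\pi_n$ be the probability that the origin is $n$-isolated.

**Lemma 2.** Suppose that there are $n_0$, $C$ and $K_n\ge1$, all independent of $t$, such that $\sum_{n\ge n_0}1/K_n<\infty$ and

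$$\pi_n\le C2^{-n}h/t^2,\qquad n\ge n_0.\tag{4}$$

Then $t_c<\infty$.

**Proof of Lemma 2.** Call a cube occupied if $D$ is not identically zero on it. For a cube $B$ of side $2^n$, let $q_n=\mathrm{pr}(B\text{ is occupied})/|B|$.

Describe $D$ on a large dyadic cube from the top down. For each occupied dyadic cube, record which of its $2^k$ children are occupied. At each occupied site, record the value of $D$. The chain rule for entropy gives

$$h\le C\sum_{n\ge0}q_n .$$

We always have $q_n\le\mathrm{pr}(D_0\ne0)$. Moreover, an occupied cube $B$ either contains an $n$-isolated site, or the concentric cube with three times its side contains more than $K_n$ nonzero entries. Therefore

$$q_n\le\pi_n+3^k\,\mathrm{pr}(D_0\ne0)/K_n,\qquad n\ge n_0 .$$

By (3) and (4), $h\le Ch/t^2$. For $t^2>C$ this forces $h=0$, and then $D=0$ by (3). $\square$

The lower bounds on $t_c$ come from the usual Gaussian capacity bound.

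**Lemma 3.** Suppose that $\int\log f>-\infty$ and $R(t)=0$. Let $\mathcal G$ be side information such that $(\beta,\mathcal G)$ is independent of $Z$, and such that $U=\beta-E(\beta\mid\mathcal G)$ is stationary with a bounded spectral density $f_U$. Then

$$\limsup_{m\to\infty}\frac{H(\theta_\Lambda\mid\mathcal G)}m\le\frac12\int\log\Bigl(1+\frac{t^2f_U}f\Bigr).\tag{5}$$

**Proof of Lemma 3.** Fano's inequality at each site gives $H(\theta_\Lambda\mid X_\Lambda)=o(m)$. Hence

$$H(\theta_\Lambda\mid\mathcal G)\le I(\beta_\Lambda;X_\Lambda\mid\mathcal G)+o(m).$$

The mutual information is at most the differential entropy of $(tU+Z)_\Lambda$ minus that of $Z_\Lambda$. Bound the former by the entropy of a Gaussian vector with the same covariance, and apply (1) to $f+t^2f_U$ and to $f$. $\square$

**Proof of Theorem 1.**

1) Suppose that $\int\log f=-\infty$. Then $Z_0$ is a mean square limit of linear combinations of its past. Since

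$$t^2E|\langle D,\psi\rangle|^2\le4E|\langle Z,\psi\rangle|^2$$

for every $\psi$, the same combinations predict $D_0$ without error. As $D$ is finitely valued, the chain rule gives $h=0$. By (3), $R(t)=0$ for every $t>0$.

2) Suppose that $\int\log f>-\infty$. Apply Lemma 3 with trivial $\mathcal G$. The left side of (5) is $H(\theta_0)>0$. The right side tends to zero as $t\to0$, by dominated convergence. Hence $t_c>0$.

3) If $\int1/f<\infty$, the indicator of the origin belongs to the Cameron–Martin space of $Z$. The laws of $X$ given $\theta_0=0$ and given $\theta_0=1$ are then equivalent. Hence $R(t)>0$ for every $t$. $\square$

In the remaining proofs we use the binomial weights

$$b_\sigma(j)=4^{-\sigma}\binom{2\sigma}{\sigma+j},\qquad |j|\le\sigma .$$

They satisfy $b_\sigma(0)\ge1/(2\sigma+1)$ and

$$0\le\hat b_\sigma(u)=\cos^{2\sigma}(u/2)\le e^{-\sigma u^2/4},\qquad |u|\le\pi.\tag{6}$$

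**Proof of Theorem 2.**

1) We prove (i) by verifying (4). Put $s=2^n$, $w=s^{-1/4}$ and $I=[\omega_0-w,\omega_0+w]$. For $\gamma\in I$ let

$$\psi_\gamma(j)=e^{-\mathrm ij\gamma}\,b_s(j)/b_s(0).$$

If $|\omega-\omega_0|\le2w$, then $f(\omega)\le e^{-cn^a}$ and $|\hat\psi_\gamma(\omega)|\le2s+1$. Otherwise (6) gives $|\hat\psi_\gamma(\omega)|\le(2s+1)e^{-\sqrt s/4}$. Thus, for large $n$,

$$\|\psi_\gamma\|_f^2\le e^{-cn^a},\qquad\gamma\in I.$$

Suppose that the origin is $n$-isolated. Then $\gamma\mapsto\langle D,\psi_\gamma\rangle$ has at most $K_n$ terms, and its constant term is $D_0\ne0$. Apply (2) with $\eta=w/(28\pi)$. The exceptional set has at most half the measure of $I$, so

$$\int_I|\langle D,\psi_\gamma\rangle|^2\,d\gamma\ge e^{-CnK_n}.$$

Markov's inequality and Lemma 1 now give

$$\pi_n\le16\,e^{CnK_n-cn^a}h/t^2 .$$

Take $K_n=\lfloor c_1n^{a-1}\rfloor$ with $c_1>0$ small. Then (4) holds, and $\sum1/K_n<\infty$ because $a>2$.

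2) We turn to (ii). We may assume that $1<a<3/2$. Fix $t$ and a number $\kappa$ with $1<\kappa<1/(2a-2)$. For a large integer $L$, put

$$r=\Bigl\lfloor\frac{\sqrt L}{\log L}\Bigr\rfloor,\qquad w=(\log L)^{-4},\qquad \varepsilon=e^{-(\log L)^{3/2}},\qquad q=e^{-L^\kappa}.$$

2.1) There are distinct $x,x'\in\{0,1\}^{\{0,\dots,L-1\}}$ such that $d=x'-x$ satisfies

$$\sum_jd_jj^l=0\quad(0\le l<r),\qquad |\hat d(\omega)|\le\varepsilon\quad(|\omega|\le w).\tag{7}$$

This follows from the pigeonhole argument used for the Prouhet–Tarry–Escott problem; see [2]. The first $r$ moments of $x$ take at most $\exp\{O(r^2\log L)\}=e^{o(L)}$ joint values.

Cover $[-w,w]$ by $O(Lw)$ intervals of length $1/L$. At the center $\omega_*$ of each, expand $\hat x(\omega_*+z/L)$ in powers of $z$, for $|z|\le1/2$. All coefficients have modulus at most $L$, so the remainder after $\lceil3(\log L)^{3/2}\rceil$ terms is at most $\varepsilon/4$. Record these initial coefficients in cells of diameter $\varepsilon/4$. The number of possible records is $\exp\{O(Lw\log^3L)\}=e^{o(L)}$.

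Two of the $2^L$ patterns therefore share both their moments and their records. Their difference satisfies (7).

2.2) We claim that

$$\int_{|\omega|\ge q^2}|\hat d|^2/f\le L^{1+o(1)}.\tag{8}$$

On $|\omega|\ge w$ we have $1/f\le L^{o(1)}$, and $\int|\hat d|^2\le L$.

On $L^{-2}\le|\omega|\le w$, the integrand is at most $\varepsilon^2\exp\{C(\log L)^a\}=o(1)$.

On $q^2\le|\omega|\le L^{-2}$, the vanishing moments give $|\hat d(\omega)|\le L(L|\omega|)^r\le L|\omega|^{r/2}$. With $y=\log(1/|\omega|)$, the integrand is at most $L^2\exp(-ry+Cy^a)$. Here $2\log L\le y\le2L^\kappa$, so $y^{a-1}=o(r)$ and the integrand is again $o(1)$. This proves (8).

2.3) Fix an atom $\mu_*$ of $G$. Partition $\mathbb Z$ into blocks of length $L$, with a uniformly random offset. Let $P$ and $P'$ be the probabilities that a block of $\beta$ equals $\mu_*x$ and $\mu_*x'$, respectively. Both are at least $e^{-CL}$, which is much larger than $q$.

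Independently, rewrite each block equal to $\mu_*x'$ as $\mu_*x$ with probability $q/P'$. Let $\mathcal G$ consist of the offset and the rewritten sequence. Given $\mathcal G$, the blocks are independent. A block showing $\mu_*x$ was rewritten with probability $q/(P+q)$, and every other block is known. Hence

$$\lim_{m\to\infty}\frac{H(\theta_\Lambda\mid\mathcal G)}m\ge\frac qL\log\frac{P+q}q\ge\frac qL(L^\kappa-CL),\qquad f_U\le\frac qL\,\mu_*^2|\hat d|^2 .$$

For large $L$ we have $t^2f_U\le1$. By (8), the right side of (5) is then at most

$$t^2\mu_*^2\,\frac qL\,L^{1+o(1)}+\int_{|\omega|<q^2}\log(1+1/f)=o(qL^{\kappa-1}),$$

since the last integral is $O(q^2L^{\kappa a})$. Thus (5) fails for large $L$, and $R(t)>0$. $\square$

**Proof of Theorem 3.** It suffices to treat $k=4$, since in higher dimensions we can put independent copies of the noise on parallel four-dimensional layers.

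A finite moving average cannot have a spectral zero of infinite order. We instead make $f$ vanish on a set on which no polynomial with few terms and coefficients in $\mathcal D$ can be very small. For lattice points, $|y|$ denotes the maximum norm.

1) We begin in two dimensions. Put

$$P_0(\omega_1,\omega_2)=\cos\omega_1+\sin\omega_2-1,\qquad g(u)=\arcsin(1-\cos u),\qquad \xi(u)=(u,g(u)).$$

Then $P_0(\xi(u))=0$. Choose $u_0\in(0,1)$ such that $g$ is holomorphic on $|u|\le2u_0$, with $|g'|\le1/2$ and $|g''-1|\le1/2$ there. For $\alpha\in\mathbb T^2$, let

$$\Gamma_\alpha=\{\alpha+\xi(u):-u_0\le u\le u_0\}.$$

We show that for almost every $\alpha$ there is a constant $C$ with the following property. If a nonzero $d:\mathbb Z^2\to\mathcal D$ has at most $S$ nonzero entries, lying in at most $N$ rows and at most $N$ columns, then

$$\sup_{\Gamma_\alpha}|\hat d|\ge\exp\{-CNS\log(2S)\}.\tag{9}$$

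The bound does not depend on the diameter of the support. We may assume that $d(0)\ne0$ and $N\le S$. It is enough to treat all sufficiently large $S$, since the smaller values can be absorbed in $C$.

1.1) We first choose a point of the curve at which no phase is stationary. Write $\phi_y(u)=y\cdot\xi(u)$. Among the $S$ points $v=lu_0/(2S)$, $1\le l\le S$, call $v$ bad for $y\ne0$ if

$$|\phi_y'(v)|<u_0|y|/(10S).$$

If $|y_1|\ge|y_2|$, then $|\phi_y'|\ge|y|/2$ and no point is bad. Otherwise $|\phi_y''|\ge|y|/2$, so two bad points would be less than $0.4u_0/S$ apart, and at most one is bad. Hence some $v$ is good for every nonzero $y$ in the support of $d$.

1.2) Averaging near a good point removes the distant entries. Put $\ell=u_0/(60S)$. Let $\nu_v$ be the probability measure on $[v-\ell,v+\ell]$ with density proportional to $\exp\{-2S^3(u-v)^2/\ell^2\}$, and set

$$A_v(y)=\int e^{\mathrm i\phi_y(u)}\,d\nu_v(u).$$

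These numbers do not depend on $\alpha$, and $A_v(0)=1$. We claim that for large $S$,

$$|A_v(y)|\le e^{-S^3}\qquad\text{if $v$ is good for $y$ and }|y|\ge S^6.\tag{10}$$

Suppose that $\phi_y'(v)>0$; the other sign is symmetric. Goodness means $\phi_y'(v)\ge6\ell|y|$. Since $|\phi_y''|\le3|y|/2$, we have $\operatorname{Re}\phi_y'\ge3\ell|y|$ on the complex disc $|u-v|\le2\ell$. Thus, in the upper half of that disc,

$$|e^{\mathrm i\phi_y(u)}|\le e^{-3\ell|y|\operatorname{Im}u}.$$

Replace the interval of integration by the other three sides of the rectangle of height $\ell/2$ above it. On the vertical sides, the unnormalized integrand has modulus at most $e^{-3S^3/2}$. On the top side its modulus is at most

$$\exp(S^3/2-3\ell^2|y|/2)\le e^{-3S^3/2}.$$

The path has length $3\ell$, and the normalizing integral is at least $c\ell S^{-3/2}$. This proves (10).

1.3) The nearby entries contribute

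$$F_{d,v}(\alpha)=\sum_{|y|<S^6}d(y)A_v(y)e^{\mathrm iy\cdot\alpha}.$$

For a given $S$ there are at most $e^{C_0S\log S}$ such polynomials. Each has constant term $d(0)$.

Consider one whose terms lie in at most $N'$ rows and columns, with $N'$ minimal. Apply (2) in $\alpha_1$ to the row $y_2=0$. Then, for fixed $\alpha_1$, apply (2) in $\alpha_2$ to the whole polynomial, whose constant term is that row. This gives

$$|F_{d,v}(\alpha)|>\eta^{2N'}|d(0)|$$

outside a set of measure $28\eta$. Take $\eta=e^{-(C_0+1)S\log S}$. By the Borel–Cantelli lemma, for almost every $\alpha$ these inequalities hold simultaneously for all the polynomials, for all large $S$.

Fix such an $\alpha$, and take $v$ from step 1.1. Since $N'\le N\le S$, (10) gives

$$\sup_{\Gamma_\alpha}|\hat d|\ge\Bigl|\int\hat d(\alpha+\xi(u))\,d\nu_v(u)\Bigr|\ge c\eta^{2N}-CSe^{-S^3}\ge e^{-CNS\log S}.$$

This proves (9).

2) We pass to four dimensions, as in the distance bound for a product code. Let

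$$\mathcal V=\bigcup_{i<j}\{\omega\in\mathbb T^4:(\omega_i,\omega_j)\in\Gamma_\alpha\}.$$

We show that every nonzero $d:\mathbb Z^4\to\mathcal D$ with at most $K$ nonzero entries satisfies

$$\sup_{\mathcal V}|\hat d|\ge\exp\{-CK^{4/5}\log(2K)\}.\tag{11}$$

Let $N$ be the largest number of distinct values that a single coordinate takes on the support of $d$. Fixing that coordinate at a suitable value leaves a nonempty slice with $M\le K/N$ points. Within this three-dimensional slice, some coordinate takes at least $M^{1/3}$ values. Fixing it suitably leaves a nonempty plane slice with $S\le(K/N)^{2/3}$ points.

These points lie in at most $\min(N,S)$ rows and columns. If $N\le K^{2/5}$, then $SN\le K^{4/5}$. Otherwise $S^2\le K^{4/5}$. In both cases $S\min(N,S)\le K^{4/5}$.

The transform of the plane slice at a point of $\Gamma_\alpha$ is a Fourier coefficient of $\hat d$ in the other two variables. Its modulus is therefore at most $\sup_{\mathcal V}|\hat d|$, and (11) follows from (9).

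3) We now define the noise. Put

$$Q(\omega)=\prod_{i<j}P_0\bigl((\omega_i,\omega_j)-\alpha\bigr)\,P_0\bigl(-(\omega_i,\omega_j)-\alpha\bigr),\qquad f=\frac{Q^{96}}{\int Q^{96}}.$$

The function $Q$ is a nonzero, real, even trigonometric polynomial. Thus $f$ is the spectral density of a finite real moving average, with transfer function proportional to $Q^{48}$.

A nonzero trigonometric polynomial has an integrable logarithm, so $t_c>0$ by Theorem 1. Since $Q$ vanishes on $\mathcal V$,

$$f(\omega)\le C\,\mathrm{dist}(\omega,\mathcal V)^{96}.\tag{12}$$

4) It remains to verify (4). Take

$$K_n=\lfloor n^{6/5}\rfloor,\qquad s=2^n,\qquad \sigma=\lfloor\sqrt s\rfloor .$$

For an integer $\rho$ with $\sigma\le\rho\le s-\sigma$, let $\chi_\rho$ be the convolution of the indicator of $[-\rho,\rho]^4$ with $b_\sigma^{\otimes4}$. It equals one for $|y|\le\rho-\sigma$ and zero for $|y|>\rho+\sigma$.

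Let $\mathcal N\subset\mathcal V$ be an $s^{-3}$-net of $\mathcal V$ with at most $Cs^{12}$ points. For $\gamma\in\mathcal N$ put $\psi_{\rho,\gamma}(y)=\chi_\rho(y)e^{-\mathrm iy\cdot\gamma}$. By (6) and (12),

$$\|\psi_{\rho,\gamma}\|_f^2\le Cs^8\sup_{u\ge0}u^{96}e^{-\sigma u^2/2}\le Cs^{-16}.\tag{13}$$

Suppose that the origin is $n$-isolated and $n$ is large. The cube $[-s,s]^4$ contains more than $K_n$ disjoint shells $\{\rho-\sigma<|y|\le\rho+\sigma\}$, so $D$ vanishes on one of them. For this $\rho$, the array $d=D\chi_\rho$ is nonzero, takes values in $\mathcal D$, and has at most $K_n$ nonzero entries. By (11),

$$\sup_{\mathcal V}|\hat d|\ge\exp(-Cn^{24/25}\log n)\ge2/s .$$

The Lipschitz constant of $\hat d$ is at most $CK_ns$. Hence some $\gamma\in\mathcal N$ satisfies

$$|\langle D,\psi_{\rho,\gamma}\rangle|=|\hat d(\gamma)|\ge1/s .$$

There are at most $Cs^{13}$ pairs $(\rho,\gamma)$. Markov's inequality, Lemma 1 and (13) give

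$$\pi_n\le Cs^{13}\cdot s^2\cdot s^{-16}\,h/t^2=C2^{-n}h/t^2 .$$

Since $\sum1/K_n<\infty$, Lemma 2 gives $t_c<\infty$. $\square$

## References

[1] Borichev, A., Sodin, M. and Weiss, B. (2017). Spectra of stationary processes on $\mathbb Z$. arXiv:1701.03407.

[2] Borwein, P., Erdélyi, T. and Kós, G. (1999). Littlewood-type problems on $[0,1]$. *Proceedings of the London Mathematical Society* **79** 22–46.

[3] Furstenberg, H. (1967). Disjointness in ergodic theory, minimal sets, and a problem in Diophantine approximation. *Mathematical Systems Theory* **1** 1–49.

[4] Han, Q. and Zhang, C.-H. (2026). Empirical Bayes for correlated Gaussian sequence model. arXiv:2607.03596.

[5] Heller, R. and Rosset, S. (2021). Optimal control of false discovery criteria in the two-group model. *Journal of the Royal Statistical Society, Series B* **83** 133–155.

[6] Helson, H. and Lowdenslager, D. (1958). Prediction theory and Fourier series in several variables. *Acta Mathematica* **99** 165–202.

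[7] Karmakar, R., Heller, R. and Rosset, S. (2022). Inference with approximate local false discovery rates. arXiv:2212.08856.

[8] Nazarov, F. L. (1994). Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *St. Petersburg Mathematical Journal* **5** 663–717.

[9] Russo, D. and Zou, J. (2020). How much does your data exploration overfit? Controlling bias via information usage. *IEEE Transactions on Information Theory* **66** 302–323.

[10] Shalvi, O., Sommer, N. and Feder, M. (2011). Signal codes: convolutional lattice codes. *IEEE Transactions on Information Theory* **57** 5203–5226.

[11] Shamai, S., Ozarow, L. H. and Wyner, A. D. (1991). Information rates for a discrete-time Gaussian channel with intersymbol interference and stationary inputs. *IEEE Transactions on Information Theory* **37** 1527–1539.

[12] Sommer, N., Feder, M. and Shalvi, O. (2008). Low-density lattice codes. *IEEE Transactions on Information Theory* **54** 1561–1585.

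[13] Xie, J., Cai, T. T. and Li, H. (2016). Correction to the paper "Optimal false discovery rate control for dependent data". *Statistics and Its Interface* **9** 33–35.

[14] Xie, J., Cai, T. T., Maris, J. and Li, H. (2011). Optimal false discovery rate control for dependent data. *Statistics and Its Interface* **4** 417–430.
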